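# Bayesian Inference of Multicast Topology Can Require Exponentially Many Probes

Claude

*Autonomous unpublished manuscript*

Abstract—**Duffield, Horowitz, Lo Presti and Towsley proposed a Bayesian classifier that infers a multicast topology from end-to-end loss, and proved it consistent. We show that, with their uniform prior and independent losses, it can need exponentially many probes. This happens whenever one node has many receivers as children, provided that their last-hop loss rates and reception probabilities are bounded below. For a star with $m$ receivers and a fixed common last-hop loss rate $q$, we find the exact exponential rate. The threshold is $(1+\sqrt q)^{2m+o(m)}$ probes when $q\ge 3-2\sqrt2$, and we give an explicit formula for all smaller $q$. Grouping identifies the same tree from $O(\log m)$ probes. We also find the threshold for posterior concentration, which is exponentially larger when $q<3-2\sqrt2$.**

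Keywords: Bayesian Model Selection, End-to-End Measurement, Lower Bounds, Multicast, Topology Discovery.

## I. Introduction

### A. Motivation.

Receivers of a multicast probe stream tend to lose the same probes when they share a link, so their loss records carry information about the routing tree. Duffield, Horowitz, Lo Presti and Towsley [4] gave three kinds of classifier that use this information: grouping, maximum likelihood and Bayesian.

The Bayesian classifier has a special place among them. It minimizes the error probability averaged over its prior. It is also the only one of their classifiers for general trees that needs no loss threshold. Theorem 9 of [4] shows that it is consistent on every fixed tree in the support of the prior.

Because of its computational cost, the classifier was tested only on three receivers, where its accuracy was close to that of grouping. This suggests that computation is the only obstacle to using it on large trees. We ask whether its consistency can be strengthened to a guarantee with a moderate number of probes, given unlimited computation.

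### B. Contribution.

For the uniform prior of [4] it cannot. Our results assume independent Bernoulli losses and uniform priors on the link rates.

*(i) An exponential lower bound.* Suppose that a node has $d$ receivers among its children, with last-hop loss rates and reception probabilities bounded below. Then the classifier is still wrong with high probability after $e^{\Omega(d)}$ probes, whatever the rest of the tree is. On a star with 100 receivers and 1% loss on every link, it is wrong more than 99% of the time after $10^9$ probes. See Section III.

*(ii) The exact exponent.* For a star with equal last-hop loss rates $q$, we find the exponential rate of probing at which the success probability passes from 0 to 1. At low loss, one unusual probe or a few of them suffice to produce a false link. At high loss the cause is a Gaussian fluctuation. We also find the rate at which the posterior concentrates. This is the main result; see Section IV.

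*(iii) Other priors on topologies.* A subexponential penalty per link changes neither exponent. Every prior that depends only on the number of links fails on one of two simple trees with a number of probes linear in $m$. Grouping identifies both trees from $O(\log m)$ probes. See Section V.

Section VI concludes, and Section VII contains the proofs.

### C. Other Related Work.

Ni and Tatikonda [9] gave finite-sample guarantees for distance-based classifiers, and Bhamidi, Rajagopal and Roch [1] did so for delay measurements. We know of no bound on the number of probes for the Bayesian classifier; the closest result is the consistency theorem of [4].

In phylogenetics, a prior supported on binary trees can strongly favor one of them when the truth is a star. Steel and Matsen [11] proved that this *star paradox* persists for long sequences on three taxa, and Falconnet [5] widened the class of priors. Lewis, Holder and Holsinger [8] proposed giving non-binary trees positive mass, with weights depending on their number of internal nodes. Our priors already give the star positive mass. The failure that we study comes from growth in the number of leaves.

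It is known from regression that a uniform prior over models fails to correct for multiplicity [2], [10]. There, adding one parameter offers one candidate per covariate, and the resulting sample requirement is polynomial. Here, adding one link offers exponentially many candidates, whose statistics range from Gaussian to Poisson.

Our proofs use several standard devices: the testing argument for posterior localization [6], the second moment method as used for balanced subgraphs [7], and the truncated second moment of a likelihood ratio.

## II. Loss Trees and the Bayesian Classifier

### A. Tree Model.

The receivers $R=\{1,\dots,m\}$, $m\ge3$, are the leaves of a tree rooted at the source. The source has one child, the *top node*. Every other non-leaf node, including the top node, has at least two children.

A link is *internal* if it touches neither the source nor a receiver. We name such a link by the set $S$ of receivers below it. A topology is then a family $\tau$ of sets with $2\le|S|\le m-1$, any two of which are nested or disjoint. Since $|\tau|\le m-2$, there are at most $2^{m^2}$ topologies. The star $\star$ is the empty family.

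### B. Loss Model.

For each of $n$ probes, each link is up or down, independently across links and probes. All loss rates lie in $(0,1)$. The outcome of a probe is $X\in\{0,1\}^R$, where $X_j=1$ if every link on the path to $j$ is up. We write $q_j$ for the loss rate of the last link to receiver $j$, and $\varepsilon_S$ for that of internal link $S$.

We write $\mathsf{Star}(m,a,q)$ for the star in which the top link passes a probe with probability $a$ and every $q_j$ equals $q$. Put $p=1-q$ and $\lambda=\ln(1/q)$.

### C. The Classifier.

Given data $\mathbf x$, let $Z_\tau$ be the likelihood in topology $\tau$, integrated over independent uniform link rates. Give $\tau$ a prior weight $\omega_\tau>0$, normalized by $\omega_\star=1$. The posterior is
$$\pi(\tau\mid\mathbf x)=\frac{\omega_\tau Z_\tau}{\sum_{\tau'}\omega_{\tau'}Z_{\tau'}},$$
and the classifier $\widehat{\mathcal T}$ returns a maximizer. Our results hold for any rule for breaking ties. The *uniform prior* has $\omega_\tau\equiv1$ and gives the classifier of [4, Eq. (13)].

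Let $N_j$ be the number of probes received by $j$. We will use
$$\beta(M,K)=\int_0^1t^K(1-t)^{M-K}\,dt=\frac1{(M+1)\binom MK}.$$

## III. Misclassification at Nodes of High Branching Ratio

We begin with two inequalities that hold for all data.

**Theorem 1:** Let $v$ be a node of $\tau$. Let $S$ consist of at least two receivers that are children of $v$, and suppose that $v$ has a child outside $S$.

(i) $Z_{\tau\cup\{S\}}\ge Z_\tau/(n+1)$.

(ii) If some probe is lost by all of $S$ but reaches another receiver below $v$, then
$$Z_{\tau\cup\{S\}}\ge\frac{Z_\tau}{n(n+1)}\prod_{j\in S}\frac1{1-N_j/n}.$$

By (i), if a node of $\tau$ has $d\ge3$ receivers as children, then under the uniform prior
$$\pi(\tau\mid\mathbf x)\le\frac{n+1}{2^d-d-2}\quad\text{for all }\mathbf x. \tag{1}$$
A topology with small posterior probability could still be the most probable one. Part (ii) lets us exclude this.

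**Theorem 2:** Suppose that a node of the true tree has $d$ receivers among its children. Suppose that each of them has last-hop loss rate at least $\eta>0$ and receives a probe with probability at least $\eta$. If $n(n+1)<e^{\eta^2d/8}$, then under the uniform prior $\widehat{\mathcal T}$ is correct with probability at most
$$(5/\eta)\,e^{-\eta n/8}+2e^{-\eta d/8}. \tag{2}$$

*Example.* Take $\mathsf{Star}(100,0.99,0.01)$ and $n=10^9$. A probe reaches the top node and is then lost by exactly 11 receivers with probability
$$\binom{100}{11}(0.01)^{11}(0.99)^{90}>5.7\times10^{-9}.$$
Such a probe therefore occurs with probability above $0.996$.

Each receiver has end-to-end loss rate $0.0199$. By Hoeffding's inequality, all measured rates are below $0.021$ except with probability at most $100e^{-2420}$. Since $0.021^{-11}>2.8\times10^{18}>n(n+1)$, Theorem 1(ii) shows that the classifier errs with probability above $0.99$. At the 16 ms probe spacing used in [4], this experiment would last six months.

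## IV. The Exact Threshold for a Star

### A. The Two Exponents.

Let $H(x)$ and $D(x\|y)$ denote binary entropy and relative entropy, in nats. For each integer $j\ge1$, the function
$$\phi_j(x)=D(x\|q^j)-\frac{j^2}{j+1}\lambda x$$
is convex, negative at $q^j$ and positive at $1$. Let $x_j$ be its unique zero in $(q^j,1)$. Define
$$c_j=\frac{j}{j+1}\lambda x_j,\qquad c_G=2\ln(1+\sqrt q),$$
$$c_{\rm class}=\max\Big\{c_G,\ \sup_{j\ge1}c_j\Big\},\qquad c_{\rm post}=\max\{c_G,\ \ln2\}.$$

**Theorem 3:** Fix $a,q\in(0,1)$, and let the true tree be $\mathsf{Star}(m,a,q)$. Let $m\to\infty$ with $(\ln n)/m\to c\in(0,\infty)$. Suppose that the prior is uniform or, more generally, that $|\ln\omega_\tau|\le\kappa|\tau|$ for all $\tau$, where $\kappa=o(m)$.

(i) $\mathsf P[\widehat{\mathcal T}=\star]$ tends to $0$ if $c<c_{\rm class}$, and to $1$ if $c>c_{\rm class}$.

(ii) $\pi(\star\mid\mathbf x)$ tends in probability to $0$ if $c<c_{\rm post}$, and to $1$ if $c>c_{\rm post}$.

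The equation $\phi_j(x_j)=0$ can be rewritten as
$$c_j=H(x_j)+(1-x_j)\ln(1-q^j),$$
so $c_j<\ln2$. Both exponents therefore equal $c_G$ when $q\ge3-2\sqrt2\approx0.172$.

For smaller $q$ we have $c_{\rm class}<c_{\rm post}=\ln2$. Indeed, $\sup_jc_j=\ln2$ would force $x_j\to1/2$ along a sequence $j\to\infty$, and hence $q=1/4$. Between the two exponents the classifier returns the true tree while assigning it vanishing probability.

### B. Modes of Misclassification.

The proof shows, roughly, that a false link $S$ is preferred when the observed number of losses shared by $S$ has probability below $1/n$ under the star. With almost $2^m$ candidate sets, this can happen in two ways.

First, $S$ may be so large that no shared loss is expected, and yet $j$ probes that passed the top link are lost throughout $S$. This gives $c_j$. Second, $S$ may have exponentially many shared losses, with an excess of order $\sqrt m$ standard deviations. This gives $c_G$.

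The table gives numerical values of the growth factor per receiver.

| $q$ | dominant term | $e^{c_{\rm class}}$ | $e^{c_{\rm post}}$ |
|---|---|---|---|
| 1% | $c_1$ | 1.705 | 2 |
| 5% | $c_1$ | 1.929 | 2 |
| 10% | $c_2$ | 1.976 | 2 |
| 15% | $c_3$ | 1.996 | 2 |
| 25% | $c_G$ | 2.25 | 2.25 |

## V. Other Priors and Comparison with Grouping

### A. Penalizing Links.

A heavy penalty on each link protects the star, but it also hides real links.

**Theorem 4:** Let $\omega_\tau$ depend on $\tau$ only through $|\tau|$; it may also depend on $m$ and $n$. Put $\eta=\min\{q,ap\}$, and suppose that $n(n+1)^34^n<e^{\eta^2m/8}$. Then at least one of the following holds.

(i) The classifier never returns the topology whose only internal link is $\{1,2\}$.

(ii) On $\mathsf{Star}(m,a,q)$, its success probability is at most (2) with $d=m$.

A penalty that depends on the size of each receiver set removes the exponential rate on the star.

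**Proposition 1:** In the setting of Theorem 3, take instead $\omega_\tau=\prod_{S\in\tau}\binom m{|S|}^{-1}$. Then $\pi(\star\mid\mathbf x)\to1$ in probability for every $c>0$.

### B. Grouping.

Let $\widehat\gamma(S)$ be the fraction of probes received by some member of $S$. The classifier $\mathsf{BLTP}(\varepsilon)$ of [4] repeatedly merges the two groups that minimize
$$\widehat B(S_1,S_2)=\frac{\widehat\gamma(S_1)\widehat\gamma(S_2)}{\widehat\gamma(S_1)+\widehat\gamma(S_2)-\widehat\gamma(S_1\cup S_2)}.$$
It estimates the pass probability of an internal link by the ratio of the values of $\widehat B$ at its two ends. It then contracts the internal links whose estimated loss is at most $\varepsilon$.

The following routine bound, of the kind found in [9], confirms that the two trees in Theorem 4 are easy to identify.

**Proposition 2:** Fix $a,q\in(0,1)$ and $0<\varepsilon<\varepsilon_0<1$. Let the true tree be $\mathsf{Star}(m,a,q)$, with or without an added link $\{1,2\}$ of loss rate $\varepsilon_0$. Then $\mathsf{BLTP}(\varepsilon)$ is correct with probability at least $1-\delta$ once $n\ge C\ln(m/\delta)$, where $C$ depends only on $a,q,\varepsilon,\varepsilon_0$.

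## VI. Summary and Conclusions

Under the uniform prior, the consistency theorem for the Bayesian classifier cannot be improved to a subexponential guarantee, even for a star with fixed loss rates. For stars with equal last-hop rates we have determined the exponent exactly. This is compatible with the classifier's optimality on average, since the star has very small prior probability.

The loss threshold used in grouping therefore does useful statistical work: it suppresses exponentially many weakly supported links. We leave open whether some explicit prior matches the logarithmic probe count of grouping on a broad class of trees.

## VII. Proofs of the Theorems

### A. Finite-Sample Bounds.

**Proof of Theorem 1:** Decompose according to the set $I$ of probes that reach $v$, and put $M=|I|$. Then
$$Z_\tau=\sum_IW(I)\prod_{j\in S}\beta(M,N_j). \tag{3}$$
The sum is over sets $I$ containing every probe received below $v$. Here $W(I)$ is the prior-averaged probability of $I$ together with the records of the receivers outside $S$. It is unchanged when link $S$ is inserted.

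The new link passes all of $I$ with averaged probability $1/(M+1)$. Keeping only this case gives (i).

For (ii), the new link drops exactly the specified probe with averaged probability $1/(M(M+1))$. In that case the factor for each $j\in S$ is multiplied by
$$\frac{\beta(M-1,N_j)}{\beta(M,N_j)}=\frac{M+1}{M-N_j}\ge\frac n{n-N_j}.\qquad\blacksquare$$

**Proof of Theorem 2:** Some probe reaches the node, except with probability $e^{-\eta n}$. Let $S$ consist of those of the $d$ receivers that lose the first such probe. The last-hop loss rates lie in $[\eta,1-\eta]$. By Chernoff's bound, $\eta d/2\le|S|<d$ except with probability $2e^{-\eta d/8}$. The hypothesis on $n$ implies $\eta d/2>2$.

Each of the $d$ receivers has $N_j<\eta n/2$ with probability at most $e^{-\eta n/8}$. By Markov's inequality, at most $\eta d/4$ of them do so, except with probability $(4/\eta)e^{-\eta n/8}$.

Outside these exceptional events, Theorem 1(ii) gives
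$$\frac{Z_{\tau\cup\{S\}}}{Z_\tau}\ge\frac{(1-\eta/2)^{-\eta d/4}}{n(n+1)}\ge\frac{e^{\eta^2d/8}}{n(n+1)}>1. \tag{4}$$
Their total probability is at most (2). ∎

**Proof of Theorem 4:** Apply (3) to the star with $S=\{1,2\}$. Given $I$, the two records have averaged probability at least $((n+1)2^n)^{-2}$ without link $S$, and at most $1$ with it. Hence $Z_{\{S\}}\le(n+1)^24^nZ_\star$.

Let $\omega$ be the common weight of topologies with one internal link. If $\omega(n+1)^24^n<1$, then (i) holds. Otherwise, the ratio in (4) still exceeds $1$ after multiplication by $\omega$, and (ii) holds. ∎

**Proof of Proposition 2:** Write $\gamma=\mathsf E\widehat\gamma$. Fix a small $\zeta>0$ and an integer $k$ with $q^{k-2}\le\zeta/2$. By Hoeffding's inequality, with probability $1-\delta$ we have $|\widehat\gamma-\gamma|\le\zeta/2$ on $R$ and on all sets of size at most $k$.

Any larger set lies between a $k$-set $S_0$ and $R$, and $\gamma(R)-\gamma(S_0)\le q^{k-2}$. By monotonicity, $|\widehat\gamma-\gamma|\le\zeta$ on all sets. The population denominators of $\widehat B$ are bounded below, so every $\widehat B$ is within $O(\zeta)$ of its population value.

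On the star all these values equal $a$, so every internal link is contracted. On the other tree the pair $\{1,2\}$ has value $a(1-\varepsilon_0)$, and all other pairs have value $a$. That pair is merged first, and all subsequent values equal $a$. Only link $\{1,2\}$ survives. ∎

### B. Reduction to Counts of Shared Losses.

We now work in the setting of Theorem 3, with $m$ sufficiently large. Constants $C$ and implied constants may depend on $a,q,c$, but not on a topology or a set of receivers. "Whp" means with probability tending to $1$.

Call a probe *visible* if $X\neq0$, and let $N$ be the number of visible probes. Whp,
$$an/2\le N\le\big(a+(1-a)/4\big)n.$$
Except in Lemma 2, we condition on a value of $N$ in this range. All estimates are uniform in that value.

Let $\theta=((q_j),(\varepsilon_S))$ list the loss rates below the top node. Let $P_\theta$ be the law of $X$ for a probe that has reached that node. Put
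$$s(\theta)=P_\theta[X\ne0],\qquad Q_\theta=P_\theta[\,\cdot\mid X\neq0],\qquad L(\theta)=\prod_{i\text{ visible}}Q_\theta(X^{(i)}).$$
A subscript $0$ denotes the true value, so $s_0=1-q^m$. The visible outcomes are independent with law $Q_0$.

Integrating out the top link gives
$$Z_\tau=\beta(n,N)\int w(s(\theta))L(\theta)\,d\theta,\qquad w(s)=\frac{\mathsf P[\xi\le s]}{s}, \tag{5}$$
where $\xi\sim\mathrm{Beta}(N+1,n-N+1)$. By Markov's inequality, $w(s)\le\mathsf E[1/\xi]=(n+1)/N\le C$ for all $s$. Also $w(s)\ge1-\mathsf E\xi/s\ge1/C$ for $s\ge(1+a)/2$.

For a nonempty proper subset $S\subset R$ of size $k$, let $E_S=\{X_S=0\}$. Let $K_S$ count the visible probes in $E_S$. Define
$$r_S=Q_0(E_S)=q^k\frac{1-q^{m-k}}{1-q^m}\in[pq^k,q^k],\qquad \mu_S=Nr_S,\qquad u_S=\sqrt{\frac{q^k}n}+\frac1n.$$
Both $r_S$ and $u_S$ are at most $nu_S^2$, and $u_S\le2/\sqrt n$. Bernstein's inequality shows that the event
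$$\mathcal G=\{|K_S/N-r_S|\le m^2u_S\text{ for all }S\}$$
fails with probability at most $2^{m+1}e^{-m^2/C}$.

Let $\mathcal B_\tau$ be the set of parameters of $\tau$ satisfying
$$|q_j-q|\le m^5/\sqrt n\quad(j\in R),\qquad\varepsilon_S\le m^6u_S\quad(S\in\tau).$$
Put $J_\tau=\int_{\mathcal B_\tau}L$ and $q_S=\prod_{j\in S}q_j$. Coupling the link states gives
$$\|P_\theta-P_0\|_{\rm TV}=O(m^7/\sqrt n)\quad\text{on }\mathcal B_\tau. \tag{6}$$

**Lemma 1:** Whp, $\sum_\tau\int_{\mathcal B_\tau^c}L\le e^{-m^2}J_\star$.

*Proof of Lemma 1:* We first show that $\theta\in\mathcal B_\tau$ whenever
$$|Q_\theta(E_S)-r_S|\le m^4u_S\quad\text{for all nonempty proper }S. \tag{7}$$
Put $\delta=m^4/\sqrt n$. Let $A_v$ be the probability of reaching $v$ from the top node. If $v$ is the nearest common ancestor of receivers $i$ and $j$, then (7) for sets of size one and two gives
$$\frac{A_j}s=Q_\theta[X_j=1]=\frac p{s_0}+O(\delta),\qquad\frac{A_iA_j}{A_vs}=Q_\theta[X_i=X_j=1]=\frac{p^2}{s_0}+O(\delta).$$
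Hence $A_v/s=1/s_0+O(\delta)$ at every branch node. Taking $v$ to be the top node yields $s=s_0+O(\delta)$. Thus $A_v=1-O(\delta)$ at every branch node, and $q_j=q+O(\delta)$.

Now let $S\in\tau$ have size $k$. Consider the event that link $S$ is down or all last-hop links to $S$ are down. It implies $E_S$ and is independent of $X_{R\setminus S}$. Therefore
$$Q_\theta(E_S)\ge\big(1-Q_\theta(E_{R\setminus S})\big)\big(q_S+\varepsilon_S(1-q_S)\big).$$
We have $r_S=(1-r_{R\setminus S})q^k$, $1-r_{R\setminus S}\ge p$ and $q_S=q^k(1+O(m\delta))$. It follows that
$$\varepsilon_S=O(m\delta q^k+m^4u_S)=O(m^5u_S).$$
This proves the claim.

If $\theta\notin\mathcal B_\tau$, some $S$ therefore has $|Q_\theta(E_S)-r_S|=yu_S$ with $y>m^4$. On $\mathcal G$, the count $K_S$ differs from its $Q_\theta$-mean by at least $Nyu_S/2$. That mean is at most $Nnu_S^2(1+y)$. Bernstein's inequality gives $Q_\theta^{\otimes N}(\mathcal G)\le2e^{-m^4/C}$. Consequently
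$$\mathsf E\Big[1_{\mathcal G}\sum_\tau\int_{\mathcal B_\tau^c}\frac{L(\theta)}{L(\theta_0)}\,d\theta\Big]\le2^{m^2+1}e^{-m^4/C}.$$
Whp, the sum in the lemma is thus at most $e^{-m^3}L(\theta_0)$.

Finally, on the star, if every $|q_j-q|\le1/(mn)$ then $L(\theta)\ge L(\theta_0)/C$. Hence $J_\star\ge(mn)^{-m}L(\theta_0)/C=e^{-O(m^2)}L(\theta_0)$. ∎

By (5), (6) and Lemma 1, whp
$$J_\star/C\le Z_\star/\beta(n,N)\le CJ_\star. \tag{8}$$

Call a set *small* if its size is at most $\sqrt m$, and *large* otherwise. We treat links above small sets by averaging, and links above large sets one at a time.

**Lemma 2:** Whp, $\sum_\sigma e^{\kappa|\sigma|}J_\sigma\le n^{-1/3}J_\star$. The sum is over topologies $\sigma\neq\star$ that contain only small sets.

*Proof of Lemma 2:* Condition on the number $M\ge an/2$ of probes that reach the top node. Their outcomes are independent with law $P_0$, and $G=M-N$ has law $\mathrm{Bin}(M,q^m)$. Their likelihood is
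$$F(\theta)=L(\theta)\,s^N(1-s)^G.$$

We first show that $L$ may be replaced by $F$. Summing over the possible sets of failed internal links gives
$$q_R\le1-s(\theta)\le q_R\prod_{S\in\sigma}(1+\varepsilon_S/q_S).$$
For small sets, $1/q_S=e^{o(m)}$ on $\mathcal B_\sigma$. So on all these boxes, including $\mathcal B_\star$, we have $1-s=q^m(1+v)$ with $|v|\le e^{o(m)}/\sqrt n$. Taylor expansion gives
$$\ln\frac{s^N(1-s)^G}{s_0^N(1-s_0)^G}=\frac{v\,(G-Mq^m)}{s_0}+O\big(v^2(G+Mq^m)\big).$$
The supremum of its absolute value has expectation at most $e^{o(m)}q^{m/2}$. Hence whp, for all $\sigma$,
$$J_\sigma/J_\star\le2\int_{\mathcal B_\sigma}F\Big/\int_{\mathcal B_\star}F.$$

Put $\Phi=\prod_j\beta(M,N_j)$. On the star, $F/\Phi$ is a product of Beta densities in the $q_j$. Their variances are at most $1/M$, and whp their means are all within $m/\sqrt n$ of $q$. By Chebyshev's inequality, $\int_{\mathcal B_\star}F\ge\Phi/2$ whp.

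Let $g$ be the mass function of $\mathrm{Bin}(M,p)$. Then
$$\mathsf E_0[F(\theta)/\Phi]=\mathsf E_\theta[F(\theta_0)/\Phi]=\mathsf E_\theta\prod_j(M+1)g(N_j).$$
Fix the $\varepsilon_S$ and integrate every $q_j$ over $[0,1]$. Given the internal link states, the $N_j$ become independent and uniform on $\{0,\dots,M_j\}$, where $M_j$ counts the probes reaching the parent of $j$. The integral is therefore at most
$$\mathsf E\prod_j\frac{M+1}{M_j+1}.$$

A probe finds some internal link down with probability at most $2m^7/\sqrt n$. By Hoeffding's inequality, all $M_j\ge(1-1/m)M$ except with probability $e^{-M/m^2}$. The product is at most $4$ in that case, and at most $(n+1)^m$ always. Its expectation is thus at most $5$, and
$$\mathsf E_0\int_{\mathcal B_\sigma}F/\Phi\le5\,(2m^6/\sqrt n)^{|\sigma|}.$$

There are $e^{o(m)}$ small sets. Multiplying by $e^{\kappa|\sigma|}$ and summing over $\sigma\neq\star$ gives at most $n^{-1/2+o(1)}$. Markov's inequality completes the proof. ∎

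For a large set $S$, define
$$\ell_S(t)=t^{K_S}(1-t)^{N-K_S},\qquad\Lambda_S=\sup_{r_S\le t\le 1}\frac{\ell_S(t)}{\ell_S(r_S)},\qquad b_S=\binom N{K_S}\ell_S(r_S).$$
Thus $b_S$ is the true probability of the observed count.

**Lemma 3:** Whp, the following hold simultaneously.

(i) For every $\tau$, with $\sigma$ denoting its family of small sets,
$$J_\tau\le J_\sigma\prod_{S\in\tau\setminus\sigma}m^7u_S\Lambda_S.$$

(ii) If $\sqrt m<|S|<m-\sqrt m$ and $K_S\ge\mu_S+\sqrt{\mu_S}$, then $Z_{\{S\}}/Z_\star\ge1/(Cnb_S)$.

*Proof of Lemma 3:* Assume $\mathcal G$ and (8). Let $S$ be large, of size $k$. The derivative of $\ln\ell_S$ is $(K_S-Nt)/(t(1-t))$. So whenever $|t/r_S-1|\le m^8/\sqrt n$,
$$\Big|\ln\frac{\ell_S(t)}{\ell_S(r_S)}\Big|\le Cm^{16}\big(q^{k/2}+n^{-1/2}\big)=o(1). \tag{9}$$

Let $\tau'$ be a topology whose members are all properly contained in $S$ or disjoint from $S$. Take $\theta\in\mathcal B_{\tau'}$, and insert link $S$ with loss rate $\varepsilon$.

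Under $P_\theta$, the vectors $X_S$ and $X_{R\setminus S}$ are independent. The insertion replaces $X_S$ by $0$ with probability $\varepsilon$. It therefore multiplies outcome probabilities by one constant on $E_S$ and by another off $E_S$. Hence
$$L(\theta,\varepsilon)=L(\theta)\frac{\ell_S(t_\varepsilon)}{\ell_S(t_0)},\qquad t_\varepsilon=Q_{\theta,\varepsilon}(E_S)=\frac{yz_\varepsilon}{1-(1-y)z_\varepsilon}, \tag{10}$$
where
$$y=P_\theta[X_{R\setminus S}\ne0],\qquad z_0=P_\theta(E_S),\qquad z_\varepsilon=z_0+\varepsilon(1-z_0).$$
As $\varepsilon$ runs from $0$ to $1$, $t_\varepsilon$ increases from $t_0$ to $1$ with derivative at most $1/y$.

We have $t_0=yz_0/s(\theta)$ and $z_0\ge q_S$, with equality when $\tau'=\star$. Also $q_S=q^k(1+O(m^6/\sqrt n))$. By (6),
$$t_0\ge r_S(1-m^8/\sqrt n),$$
and $|t_0/r_S-1|\le m^8/\sqrt n$ when $\tau'=\star$.

(i) Since $\ell_S$ is unimodal, $\sup_{t\ge t_0}\ell_S(t)/\ell_S(t_0)$ is nonincreasing in $t_0$. By (9), the ratio in (10) is at most $2\Lambda_S$. Insert the large sets of $\tau$ in order of increasing size, and integrate each $\varepsilon_S$ over $[0,m^6u_S]$.

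(ii) Take $\tau'=\star$. Here $s(\theta,\varepsilon)\ge y=1-o(1)$, so $w\ge1/C$ for all $\varepsilon$. Changing variables gives
$$\int_0^1\ell_S(t_\varepsilon)\,d\varepsilon\ge y\int_{t_0}^1\ell_S(t)\,dt=y\,\beta(N,K_S)\,\mathsf P[\mathrm{Bin}(N+1,t_0)\le K_S].$$
This binomial has mean $\mu_S+O(m^8q^{k/2}\sqrt{\mu_S})$ and variance at most $2\mu_S$. By Cantelli's inequality, the last probability is at least $1/9$. Now use (5), (8), (9), (10) and the identity $\beta(N,K_S)/\ell_S(r_S)=1/((N+1)b_S)$. ∎

### C. The Thresholds.

**Proof of Theorem 3:** For large $S$, put $h_S=e^\kappa m^7u_S\Lambda_S$. By (5), (8) and Lemmas 1 and 3, whp every $\tau$ satisfies
$$\frac{\omega_\tau Z_\tau}{Z_\star}\le C\,\frac{e^{\kappa|\sigma|}J_\sigma}{J_\star}\prod_{S\in\tau\setminus\sigma}h_S+e_\tau, \tag{11}$$
where $e_\tau\ge0$ and $\sum_\tau e_\tau\le Ce^{\kappa m-m^2}\to0$.

By Lemma 2, the classifier is correct whp if $\max_Sh_S\to0$ in probability. Moreover, the sum of (11) over $\tau\ne\star$ is whp at most
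$$C\Big[(1+n^{-1/3})\prod_{S\text{ large}}(1+h_S)-1\Big]+o(1).$$
So the posterior concentrates on $\star$ if $\sum_Sh_S\to0$ in probability.

*1. Concentration when $c>c_{\rm post}$.* We have $\Lambda_S=\exp(ND(K_S/N\|r_S))$ if $K_S\ge\mu_S$, and $\Lambda_S=1$ otherwise. Chernoff's bound gives $\mathsf P[\Lambda_S\ge t]\le1/t$. For $0<\delta\le1$, it follows that
$$\mathsf E\min\{1,\delta\Lambda_S\}\le\delta\,(1+\ln(1/\delta)). \tag{12}$$
In particular, $\mathsf E\min\{1,h_S\}\le e^{o(m)}u_S$. The sum
$$\sum_Su_S\le\frac{(1+\sqrt q)^m}{\sqrt n}+\frac{2^m}n$$
is exponentially small. Hence $\sum_Sh_S\to0$ in probability.

*2. Correct classification when $c>c_{\rm class}$.* Fix $\zeta>0$ with $c-\zeta>c_G$.

Sets with $nq^{|S|}\ge e^{-\zeta m}$ satisfy $u_S\le2e^{\zeta m/2}\sqrt{q^{|S|}/n}$. The sum of these bounds is exponentially small, so Step 1 applies to those sets.

The remaining sets satisfy $u_S\le2/n$. Put $j_0=\lceil1/\zeta\rceil$. For each of them, $\mathsf P[K_S\ge j_0]\le\mu_S^{j_0}\le e^{-m}$. So whp they all have $K_S<j_0$. If $K_S=j<j_0$, then $\Lambda_S\le C(nq^{|S|})^{-j}$, and
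$$h_S\le\exp\big(j\lambda|S|-(j+1)cm+o(m)\big). \tag{13}$$
This is exponentially small for $j=0$. For $j\ge1$, put
$$y_j=\frac{(j+1)c}{j\lambda}.$$
It suffices to find $y<y_j$ such that whp no $j$ visible probes are all lost at $ym$ or more receivers.

If $y_j>1$, take $y=1$. Otherwise, $c>c_j$ gives $y_j\in(x_j,1]$. Then $\phi_j(y_j)>0$, which says that $D(y_j\|q^j)>jc$. Choose $y\in(x_j,y_j)$ with $D(y\|q^j)>jc$. By Chernoff's bound, such a collection of $j$ probes exists with probability at most
$$n^js_0^{-j}e^{-mD(y\|q^j)}\to0.$$
Thus (13) is uniformly exponentially small whp.

*3. Failure when $c<c_j$ for some $j$.* Now $y_j<x_j$. Choose $x\in(0,1)$ with
$$x>y_j,\qquad D(x\|q^j)<jc.$$
If $y_j<q^j$, we may take $x=q^j$. Otherwise $\phi_j(y_j)<0$, and any $x$ slightly above $y_j$ works.

Let $\nu$ be the law on $\{0,1\}^j$ that gives mass $x$ to the zero vector and is proportional to $\mathrm{Be}(p)^{\otimes j}$ elsewhere. It is exchangeable and has full support. Let $d_i$ be the relative entropy of an $i$-coordinate marginal of $\nu$ with respect to $\mathrm{Be}(p)^{\otimes i}$. Then $d_j=D(x\|q^j)$.

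For an exchangeable law, the entropy per coordinate of the $i$-coordinate marginal is nonincreasing in $i$ (Han's inequality [3]). The cross-entropy term in $d_i$ is linear in $i$. Hence
$$d_i\le(i/j)\,d_j<ic,\qquad1\le i\le j. \tag{14}$$

Choose laws $\nu_m\to\nu$ whose masses are multiples of $1/m$. An ordered $j$-tuple of distinct visible probes gives one vector in $\{0,1\}^j$ at each receiver. Let $Y$ count the tuples for which these $m$ vectors have empirical law $\nu_m$.

For nonempty $I\subseteq\{1,\dots,j\}$, let $\rho_I$ be the probability that $|I|$ given visible probes have the $I$-marginal of $\nu_m$ as their empirical law. Write $\rho$ for the case $I=\{1,\dots,j\}$. Stirling's formula gives $\rho_I=e^{-m(d_{|I|}+o(1))}$.

Suppose that two tuples share exactly the probes in positions $I$ of the second. Given the outcomes of the first, the second is counted with probability either $0$ or $\rho/\rho_I$. This follows from invariance under permutations of the receivers. Disjoint tuples are independent, so by (14),
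$$\frac{\mathsf{Var}\,Y}{(\mathsf EY)^2}\le C\sum_{I\ne\emptyset}\frac1{N^{|I|}\rho_I}\to0.$$

Whp there is therefore a set $S$ of size $(x+o(1))m$ with $K_S\ge j$. Since $\lambda x>c$, we have $\mu_S\to0$, and $b_S\le\mu_S^{K_S}\le\mu_S^j$. Lemma 3(ii) gives
$$\omega_{\{S\}}Z_{\{S\}}/Z_\star\ge\exp\big(m(j\lambda x-(j+1)c+o(1))\big)\to\infty.$$

*4. Failure when $c_1\le c<c_G$.* Put $t=\sqrt q$ and $x=t/(1+t)$. Direct calculation gives
$$c_G=2H(x)-\lambda x,\qquad\phi_1(2x)=\frac2{1+t}\big(t\ln2-\ln(1+t)\big)<0.$$
Since $q<2x<1$, we obtain $x_1>2x$. Hence $c\ge c_1>\lambda x$. Choose $\chi$ with
$$(c+\lambda x)/2<\chi<H(x).$$

Consider the sets of size $k=\lfloor xm\rfloor$. They share the values $r=r_S$ and $\mu=\mu_S=e^{m(c-\lambda x+o(1))}$. Put $z=\sqrt{2\chi m}$ and $r'=r(1+z/\sqrt\mu)$, and define
$$V_S=\ell_S(r')/\ell_S(r),\qquad\mathcal A_S=\{|K_S-\mu-z\sqrt\mu|\le m^{1/4}\sqrt\mu\}.$$

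The variable $V_S$ is the likelihood ratio of a law under which $K_S\sim\mathrm{Bin}(N,r')$. Chebyshev's inequality under that law gives $\mathsf E[V_S1_{\mathcal A_S}]\to1$. On $\mathcal A_S$, Taylor expansion of $D$ and Stirling's formula give
$$V_S\le\Lambda_S=e^{\chi m+o(m)},\qquad b_S\le\mu^{-1/2}e^{-\chi m+o(m)}. \tag{15}$$

Each visible probe contributes to $V_S$ the factor
$$1+\frac{(r'-r)(1_{E_S}-r)}{r(1-r)}.$$
Since $Q_0(E_S\cap E_{S'})\le q^{|S\cup S'|}$ and $r\ge pq^k$, we obtain
$$\mathsf E[V_SV_{S'}]\le\exp\big(Cz^2q^{|S'\setminus S|}\big). \tag{16}$$

Let $U$ be the average of $V_S1_{\mathcal A_S}$ over all $k$-sets, so that $\mathsf EU\to1$. To bound $\mathsf EU^2$, use (16) when $|S'\setminus S|>\sqrt m$. Each $S$ has only $e^{o(m)}$ remaining partners $S'$, and for these use (15). Thus
$$\mathsf EU^2\le1+o(1)+e^{\chi m+o(m)}\Big/\binom mk=1+o(1).$$

It follows that $\mathsf P[U>0]\ge(\mathsf EU)^2/\mathsf EU^2\to1$, so whp some $\mathcal A_S$ occurs. For that set, Lemma 3(ii) and (15) give
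$$\omega_{\{S\}}Z_{\{S\}}/Z_\star\ge\exp\big(m(\chi-(c+\lambda x)/2+o(1))\big)\to\infty.$$

*5. Conclusion.* Steps 3 and 4 cover every $c<c_{\rm class}$, which completes (i). They also show that $\pi(\star\mid\mathbf x)\to0$ in probability when $c<c_G$. When $c<\ln2$, the same conclusion follows from (1), whose right side is multiplied by at most $e^\kappa$ for our priors. With Step 1, this proves (ii). ∎

**Proof of Proposition 1:** Lemmas 1–3 do not involve the weights; use them with $\kappa=0$. Since $\omega_\tau\le1$, inequality (11) holds with
$$h_S=m^7u_S\Lambda_S\Big/\binom m{|S|}.$$
By (12), $\sum_S\mathsf E\min\{1,h_S\}\le Cm^9/\sqrt n\to0$. The conclusion follows as in Step 1. ∎
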